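\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathrm D}
\newcommand{\sg}{\mathsf g}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sP}{\mathsf P}
\newcommand{\st}{\mathsf t}
\newcommand{\hPsi}{\widehat\nabla\Psi}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\hub}{hub}

\title{On the Reduction of Stochastic Bilevel Optimization to\\ Single-Level Optimization under Unbounded Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carrying an optimizer such as Adam over to stochastic bilevel optimization has required a new analysis each time, because hypergradient estimates are biased. We give a reduction that works for all optimizers at once. Consider a nonconvex--strongly-convex bilevel problem whose samples are smooth in the lower-level variable and whose upper level may have unbounded smoothness. We construct a single-level objective on a larger space whose approximate stationary points solve the bilevel problem. This objective is smooth, or relaxed smooth if the upper level is. It has an \emph{exactly unbiased} stochastic gradient with \emph{almost surely bounded} noise, computed with a \emph{constant} number of oracle calls. The overhead consists of logarithmic factors and a factor $\sqrt{d_y}$ in the smoothness constants, where $d_y$ is the lower-level dimension. No hypergradient estimator can do the same: we show that bias $\epsilon$ with bounded noise costs $\Omega(1/\epsilon)$ samples. As an application, vanilla Adam, run on both levels with one learning rate and any fixed momentum, finds an $\epsilon$-stationary point in $\widetilde O(d^2\epsilon^{-4})$ calls in total dimension $d$, with only logarithmic dependence on its stabilizer $\lambda$. The main tool is a scale decoupling lemma, which penalizes a nonsmooth residual smoothly by giving each of its scales its own variable.
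\end{abstract}

\section{Introduction}

Adam \citep{kingma} is a standard optimizer for transformers and recurrent networks, whose losses need not have Lipschitz gradients \citep{zhang}. Its theory covers such losses when unbiased stochastic gradients are available \citep{li,hong,jin}. Meta-learning and hyperparameter optimization do not provide these gradients. They lead to the bilevel problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\R^{d_y}}g(x,y),
\end{equation}
where $f$ and $g$ are expectations and $g$ is strongly convex in $y$. Since $y^*(x)$ is known only approximately, the usual estimates of $\nabla\Phi(x)$ are biased.

\citet{adambo} asked how vanilla Adam can be extended to \eqref{eq:problem} under unbounded smoothness. Their method, AdamBO, runs Adam on $x$ and tracks $y^*(x)$ by SGD. Most of the analysis concerns the feedback between Adam's steps and the tracking bias. The resulting $\widetilde O(\epsilon^{-4})$ bound needs a momentum parameter of order $\epsilon^2$ and carries a factor $\lambda^{-2}$, where $\lambda\approx10^{-8}$ is the constant in Adam's denominator. They leave the dependence on $\lambda$ open, and suggest that their technique may serve other optimizers. Each of those would again need its own proof. This raises a broader question: \textbf{Can a stochastic bilevel problem be turned into an ordinary stochastic minimization problem, so that single-level algorithms and their guarantees apply unchanged?}

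We show that it can, provided that one stops estimating the hypergradient. We minimize a new function $\Psi$ jointly over $x$, $y$, a multiplier, and $O(\log(1/\epsilon))$ auxiliary vectors. There is no inner loop, Neumann series, maximizing player or second learning rate. Our contributions are the following.
\begin{itemize}
\item We construct a relaxed smooth function $\Psi$ with an exactly unbiased, bounded-noise gradient oracle that uses two samples from each level (Theorem~\ref{thm:lift}). If $\nabla_yf$ is bounded, every stationarity guarantee for this single-level class transfers to \eqref{eq:problem} (Corollary~\ref{cor:black}). Under the weaker assumptions of \citet{adambo}, the oracle is available on a prescribed sublevel set.
\item Under those weaker assumptions, vanilla Adam on $\Psi$ attains the $\epsilon^{-4}$ rate for any fixed momentum, with polylogarithmic dependence on $1/\lambda$ and on the failure probability (Theorem~\ref{thm:adam}).
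\item We prove that a hypergradient estimator with bias $\epsilon$ and a bounded moment of any order above two needs polynomially many samples in $1/\epsilon$ (Theorem~\ref{thm:lower}). Enlarging the space avoids this barrier.
\end{itemize}

\section{Related Work}

\textbf{Convergence Analysis of Adam.} \citet{li} analyze Adam under relaxed smoothness and light-tailed noise, with dimension-free bounds that are polynomial in $1/\lambda$. Self-normalization arguments give logarithmic dependence on the stabilizer and polynomial dependence on the dimension \citep{defossez,hong}. Under second-moment assumptions, \citet{jin} obtain complexity $\widetilde O(d^2\delta^{-1}\epsilon^{-4})$ at failure probability $\delta$, and show that the power of $\delta$ is sharp for their tuning. So the tails of the oracle matter for Adam.

\textbf{Bilevel Optimization.} Nonasymptotic analysis of \eqref{eq:problem} begins with \citet{ghadimi}. Single-loop methods track $y^*(x)$, often together with a multiplier \citep{dagreou}. Adam-type versions appear in \citet{guo,huang,adambo}. Value-function penalties lead to minimax problems \citep{kwon}. The closest existing general-purpose tool is randomized multilevel Monte Carlo \citep{blanchet,asi}, which \citet{yhu} apply to hypergradients. It achieves small bias with polylogarithmic variance and expected cost. By Theorem~\ref{thm:lower}, any such estimator must be heavy-tailed.

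\textbf{Exact Penalties.} We start from the exact augmented Lagrangian of \citet{dipillo}. The closest reformulation of \eqref{eq:problem} is that of \citet{xhu}, who minimize $f(x,y-[\nabla^2_{yy}g]^{-1}\nabla_yg)+\frac\rho2\|\nabla_yg\|^2$ and observe that unconstrained methods then apply directly. Their setting is deterministic. Their objective is nonlinear in the expectations, and its gradient contains third derivatives of $g$ and need not be Lipschitz. We also borrow ball smoothing \citep{flaxman}, double sampling of squared expectations \citep{baird}, and the splitting of a function into scales from Littlewood--Paley theory. To our knowledge, the multiscale penalty \eqref{eq:R} and the resulting reduction are new.

\textbf{Relaxed Smoothness.} This condition is due to \citet{zhang}. \citet{hao} and \citet{slip} brought it to bilevel problems, using normalized momentum at the upper level. We work in the setting of \citet{adambo}. Its requirement that samples be smooth in $y$, though not in $x$, is what makes our oracle possible.

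\section{Preliminaries, Notations and Problem Setup}

Norms are Euclidean or spectral, $\D$ is the Jacobian, and $\lip\phi(a)=\limsup_{a'\to a}\|\phi(a')-\phi(a)\|/\|a'-a\|$. Let $f=\E F(\cdot;\xi)$ and $g=\E G(\cdot;\zeta)$, and write
\[
u=\nabla_yg,\qquad U=\nabla_yG(\cdot;\zeta),\qquad H=\nabla^2_{yy}g,\qquad \Delta=\Phi(x_1)-\inf\Phi,
\]
where $x_1$ is the initial point. Then $\nabla\Phi(x)$ is the value of $\nabla_xf-\nabla^2_{xy}g\,H^{-1}\nabla_yf$ at $(x,y^*(x))$. An \emph{oracle call} evaluates $\nabla F$, $U$, or a product $\D U^\top c=(\nabla^2_{xy}G\,c,\nabla^2_{yy}G\,c)$ at one point and one sample. A sample may be used at several points.

\begin{definition}
A function $\Psi$ is $(L_0,L_1)$-smooth if $\|\nabla\Psi(a)-\nabla\Psi(a')\|\le(L_0+L_1\|\nabla\Psi(a)\|)\|a-a'\|$ whenever $L_1\|a-a'\|\le1$.
\end{definition}

\begin{assumption}\label{ass:f}
Let $L_{x,0},L_{x,1},L_{y,0},L_{y,1}\ge0$ and $r=\min\{1,(L_{x,1}^2+L_{y,1}^2)^{-1/2}\}$.
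(i) $f$ is $C^1$, and for $\bullet\in\{x,y\}$ and $\|a-a'\|\le r$,
\[
\|\nabla_\bullet f(a)-\nabla_\bullet f(a')\|\le(L_{\bullet,0}+L_{\bullet,1}\|\nabla_\bullet f(a)\|)\|a-a'\|.
\]
(ii) $\|\nabla_yf(x,y^*(x))\|\le l_{f,0}$ for all $x$.
(iii) $g$ is $\mu$-strongly convex in $y$.
(iv) $g$ is $C^2$ and $l_{g,1}$-smooth, and $\nabla^2_{xy}g,\nabla^2_{yy}g$ are $l_{g,2}$-Lipschitz.
(v) $\inf\Phi>-\infty$.
\end{assumption}

\begin{assumption}\label{ass:s}
The sample derivatives are unbiased, and the following hold at all points.
(i) Every $F(\cdot;\xi)$ is $C^1$, with $\|\nabla_\bullet F-\nabla_\bullet f\|\le\sigma_f$ for $\bullet\in\{x,y\}$.
(ii) $\Pr(\|U-u\|\ge t)\le2\exp(-2t^2/\sigma_{g,1}^2)$.
(iii) $\|\nabla_yF(a;\xi)-\nabla_yF(a';\xi)\|\le(L_{y,0}+L_{y,1}\|\nabla_yf(a)\|)\|a-a'\|$ for $\|a-a'\|\le r$.
(iv) Every $G(\cdot;\zeta)$ satisfies Assumption~\ref{ass:f}(iv).
\end{assumption}

\textbf{Remark}: These follow from Assumptions 3.2--3.4 of \citet{adambo}. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$, where $C$ is polynomial in $1/\mu$ and the other constants above, and may change from line to line. It never depends on dimensions or algorithm parameters. The notation $\widetilde O$ also hides powers of $1+\Delta$ and of logarithms of the parameters.

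We use a smooth clipping map. Let $\chi(t)=1$ for $t\le1$ and $\chi(t)=(2t-1)/t^2$ for $t\ge1$, and put
\[
\Pi_\varrho(a)=\chi(\|a\|/\varrho)\,a.
\]
It is the identity on the ball of radius $\varrho$ and has norm at most $2\varrho$. We distinguish two cases.
\begin{itemize}
\item \textbf{Case A:} $\|\nabla_yf\|\le l_{f,0}$ everywhere, as in \citet{ghadimi}.
\item \textbf{Case B:} only Assumption~\ref{ass:f}(ii) is available. Then we replace $F$ throughout by
\begin{equation}\label{eq:loc}
F(x,Y(x,y);\xi),\qquad Y(x,y)=y^*(x)+\Pi_{r/2}(y-y^*(x)),
\end{equation}
and $f$ by its mean. This leaves $\Phi$ unchanged, and leaves $F$ unchanged where $\|y-y^*(x)\|\le r/2$. Our algorithm will query only such points, so \eqref{eq:loc} is never computed.
\end{itemize}

\begin{lemma}\label{lem:reg}
In both cases there is an $\ell\lesssim1$, with $\ell\ge\max\{1,\mu\}$, such that everywhere:
\begin{enumerate}
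\item[(R1)] $\nabla_yF$ and $\D U$ are bounded by $\ell$ and are $\ell$-Lipschitz;
\item[(R2)] $\|\nabla F-\nabla f\|\le\ell$ and $\Pr(\|U-u\|\ge t)\le2e^{-t^2/\ell^2}$;
\item[(R3)] $\lip\nabla f\le\ell(1+L_{x,1}\|\nabla f\|)$;
\item[(R4)] the full gradient $\nabla F$ is $\ell$-Lipschitz in $y$.
\end{enumerate}
\end{lemma}

\section{The Lifted Problem and Convergence Analysis}

\subsection{Algorithm Design and Technique Overview}

\textbf{Algorithm Design.} Fix an integer $J\ge1$ and a penalty parameter $\rho\ge1$. The variables are
\[
\omega=(w,\theta_1,\dots,\theta_J)\in\R^n,\qquad w=(x,y,z),\qquad z,\theta_j\in\R^{d_y},\qquad n=d_x+(J+2)d_y.
\]
With the constant $A\lesssim1$ of Lemma~\ref{lem:scales}, set
\[
s_j=r4^{-j},\qquad K_j=j(j+1),\qquad \Lambda=\frac{64A^2}{\mu},\qquad M=\frac{16\ell^2}{\mu}\sqrt{\ln(\rho/s_J)}.
\]
Write $\bar z=\Pi_{\ell/\mu}(z)$ and $\pi_j=\Pi_{\Lambda s_j}$. The lifted objective is
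\begin{equation}\label{eq:Psi}
\Psi(\omega)=f(x,y)+P(w)+R(\omega).
\end{equation}

The term $P$ enforces $u=0$. Let $U,U'$ come from independent samples, $U_\pm=(U\pm U')/2$, and $\hub(a)=\frac12\|a\|^2-\frac12(\|a\|-M)_+^2$. Define
\begin{equation}\label{eq:P}
P=\E\sP,\qquad \sP(w;\zeta,\zeta')=-\langle\bar z,\Pi_M(U)\rangle+\rho\,[\hub(U_+)-\hub(U_-)].
\end{equation}
This is a truncated form of $P^0=-\langle\bar z,u\rangle+\frac\rho2\|u\|^2$.

The term $R$ enforces the multiplier equation $h=0$, where
\[
h(w)=\nabla_yf(x,y)-H(x,y)\bar z-\ell(z-\bar z).
\]
Let $\nu$ be uniform in the open unit ball of $\R^{d_y}$. Put $h_0=-\ell z$ and, for $1\le j\le J$,
\[
h_j(w)=\E_\nu h(x,y+s_j\nu,z),\qquad a_j=h_j-h_{j-1}.
\]
With $p=h_0+\sum_{j=1}^J\theta_j$, define
\begin{equation}\label{eq:R}
R(\omega)=\frac12\|p\|^2+\sum_{j=1}^JK_j\Big(\frac12\|\theta_j\|^2-\langle\pi_j(\theta_j),a_j(w)\rangle+\frac12\|a_j(w)\|^2\Big).
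\end{equation}
Its gradient is
\begin{equation}\label{eq:gradR}
\nabla_wR=\D h_0^\top p+\sum_jK_j\,\D a_j^\top(a_j-\pi_j(\theta_j)),\qquad
\nabla_{\theta_j}R=p+K_j(\theta_j-\D\pi_j(\theta_j)a_j).
\end{equation}

To sample \eqref{eq:gradR} we need estimates of $a_j$ and of $\D h_j^\top c$. Let $\hat h$ be $h$ with $f,g$ replaced by $F(\cdot;\xi'),G(\cdot;\zeta')$, let $\nu'$ be a copy of $\nu$, and set
\begin{equation}\label{eq:ahat}
\hat a_1=\hat h(x,y+s_1\nu',z)+\ell z,\qquad
\hat a_j=\hat h(x,y+s_j\nu',z)-\hat h(x,y+s_{j-1}\nu',z)\quad(j\ge2).
\end{equation}
For $c\ne0$ let $e=c/\|c\|$. The chord of the unit ball through $\nu$ in direction $e$ has half-length and endpoints
\[
\st=(1-\|\nu\|^2+\langle\nu,e\rangle^2)^{1/2},\qquad \nu^\pm=\nu-\langle\nu,e\rangle e\pm\st e.
\]
Let $\psi(y)=\nabla F(x,y;\xi)-\D U(x,y)^\top\bar z$. We define $\sJ_j[c]$ by its $(x,y)$-block and its $z$-block:
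\begin{equation}\label{eq:J}
\sJ_j[c]=\Big(\|c\|\,\frac{\psi(y+s_j\nu^+)-\psi(y+s_j\nu^-)}{2s_j\st},\ \ 
\D\Pi_{\ell/\mu}(z)\big(\ell c-\nabla^2_{yy}G(x,y+s_j\nu;\zeta)c\big)-\ell c\Big).
\end{equation}
Also put $\sJ_j[0]=0$ and $\sJ_0[c]=(0,-\ell c)$. Algorithm~\ref{alg:oracle} assembles these estimates. All its evaluations use the same $x$.

\begin{algorithm}[t]
\caption{Stochastic gradient $\hPsi(\omega)$ of the lifted objective}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE Draw independently $\xi,\xi',\zeta,\zeta',\nu,\nu'$, and $j\in\{1,\dots,J\}$ with probability $q_j=(J+1)/(JK_j)$
\STATE Compute $\hat a_j$ by \eqref{eq:ahat}, and set $c=\hat a_j-\pi_j(\theta_j)$
\STATE $\sg_w=(\nabla F(x,y;\xi),-\ell p)+\nabla\sP(w;\zeta,\zeta')+(K_j/q_j)(\sJ_j[c]-\sJ_{j-1}[c])$
\STATE $\sg_{\theta_i}=p+K_i\theta_i-\mathbf 1\{i=j\}(K_j/q_j)\,\D\pi_j(\theta_j)\hat a_j$ for $i=1,\dots,J$
\STATE \textbf{return} $(\sg_w,\sg_{\theta_1},\dots,\sg_{\theta_J})$
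\end{algorithmic}
\end{algorithm}

\textbf{Main Challenges.} The classical choice is $R=\frac12\|h\|^2$. It is quadratic in expectations, which suits double sampling. But $h$ is only Lipschitz, so this function is not differentiable. Smoothing $h$ at radius $\epsilon$ preserves accuracy but creates curvature of order $\|h\|/\epsilon$. A Moreau envelope has bounded curvature, but it depends on the expectations in a nonpolynomial way, which brings the bias back.

\textbf{Technique Overview.} In the expansion $h_J=h_0+\sum_ja_j$, the piece $a_j$ has size $O(s_j)$ and curvature of order $\sqrt{d_y}/s_j$. Hence the curvature of $\|a_j\|^2$ does not grow with $j$. Only products of a fine piece with a coarse piece are harmful. In \eqref{eq:R}, different scales interact only through the free variables $\theta_j$, and $a_j$ is multiplied only by vectors of size $O(s_j)$. The remaining danger is that clipping $\theta_j$ creates spurious stationary points. The scale decoupling lemma rules this out.

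\subsection{Main Results}

Let $\omega_1=(x_1,y_1,0,\dots,0)$, $u_1=u(x_1,y_1)$ and $\mu_0=\min\{1,\mu r/4\}$. Note that $M\lesssim\sqrt{J+\ln\rho}$.

\begin{theorem}[Lifting]\label{thm:lift}
Under Assumptions~\ref{ass:f} and~\ref{ass:s} there is a $\rho_0\lesssim1$ such that the following hold for all $J\ge1$ and $\rho\ge\rho_0$.
\begin{enumerate}
\item[(i)] \emph{Oracle.} At every $\omega$, $\E\hPsi(\omega)=\nabla\Psi(\omega)$, and $\|\hPsi(\omega)-\nabla\Psi(\omega)\|\lesssim\rho M$ almost surely.
\item[(ii)] \emph{Smoothness.} $\Psi$ is $(L_0,L_1)$-smooth with $L_0\lesssim\rho MJ^3\sqrt{d_y}$ and $L_1\lesssim L_{x,1}J^3\sqrt{d_y}$. If every $\nabla_xF(\cdot;\xi)$ is $L_{x,0}$-Lipschitz, then also $\E\|\hPsi(\omega)-\hPsi(\omega')\|^2\le L_0^2\|\omega-\omega'\|^2$ under shared randomness.
\item[(iii)] \emph{Stationarity.} If $\|\nabla\Psi(\omega)\|<1$ or $\|y-y^*(x)\|\le1$, then
\[
\|\nabla\Phi(x)\|+\|y-y^*(x)\|\lesssim\sqrt J\,\|\nabla\Psi(\omega)\|+4^{-J}.
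\]
\item[(iv)] \emph{Initial gap.} $\Psi(\omega_1)-\inf\Psi\le\Delta+2\rho\|u_1\|^2+O(1)$.
\item[(v)] \emph{Cost.} Algorithm~\ref{alg:oracle} can be executed with at most $20$ calls to the original oracles. In Case A this holds at every $\omega$. In Case B it holds wherever $\|y-y^*(x)\|<r/4$. This region contains $\{\Psi\le\Psi(\omega_1)+E\}$ for any $E\ge1$ with $\rho\ge\rho_0(\Delta+E)$, provided that $\|u_1\|\le\mu_0/4$.
\end{enumerate}
\end{theorem}

Taking $\rho=\rho_0$ and $J=\lceil\log_4(C/\epsilon)\rceil$ gives the reduction.

\begin{corollary}[Black-box reduction]\label{cor:black}
Suppose an algorithm finds an $\epsilon'$-stationary point with probability $1-\delta$ in $T(\epsilon',\delta,n,L_0,L_1,\sigma,\Delta')$ queries, for every $(L_0,L_1)$-smooth function on $\R^n$ with initial gap at most $\Delta'$ and an unbiased oracle with noise at most $\sigma$. In Case A, for $\epsilon\le1/2$, the same algorithm run on $\Psi$ finds $x$ with $\|\nabla\Phi(x)\|\le\epsilon$ with probability $1-\delta$ in $20\,T$ oracle calls, where $J=O(\log(1/\epsilon))$ and
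\[
1/\epsilon'\lesssim\sqrt J/\epsilon,\quad \sigma\lesssim\sqrt J,\quad L_0\lesssim J^{7/2}\sqrt{d_y},\quad L_1\lesssim L_{x,1}J^3\sqrt{d_y},\quad \Delta'=\Delta+O(1+\|u_1\|^2).
\]
\end{corollary}

\textbf{Remark 1}: Bounded noise implies the usual sub-Gaussian, bounded-variance and affine-variance conditions, so guarantees proved under any of them transfer. If $L_{x,1}=0$, then $\Psi$ has a globally Lipschitz gradient and the ordinary smooth theory applies. The last statement in (ii) is the hypothesis used by variance-reduced methods. The factor $\sqrt{d_y}$ in the smoothness of $\Psi$ enters only through \eqref{eq:curv}, and it disappears if $h$ has a Lipschitz Jacobian.

We now apply vanilla Adam to $\Psi$. With $m_0=v_0=0$, $\sg_t=\hPsi(\omega_t)$ and coordinatewise operations,
\begin{equation}\label{eq:adam}
\begin{gathered}
m_t=(1-\beta)m_{t-1}+\beta\sg_t,\qquad v_t=(1-\beta_{\rm sq})v_{t-1}+\beta_{\rm sq}\sg_t^2,\\
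\hat m_t=\frac{m_t}{1-(1-\beta)^t},\qquad \hat v_t=\frac{v_t}{1-(1-\beta_{\rm sq})^t},\qquad
\omega_{t+1}=\omega_t-\frac{\eta\,\hat m_t}{\sqrt{\hat v_t}+\lambda}.
\end{gathered}
\end{equation}

\begin{theorem}[Adam on both levels]\label{thm:adam}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:s} hold and $\|u_1\|\le\mu_0/4$. Let $\beta,\lambda\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$ be arbitrary. There are $J,\rho,\eta$ and
\[
T=\widetilde O\big((d_x+d_y)^2\beta^{-2}\epsilon^{-4}\big),
\]
polylogarithmic in $1/\lambda$ and $1/\delta$, such that \eqref{eq:adam} with $\beta_{\rm sq}=1/T$, run with the original oracles, satisfies $\frac1T\sum_{t=1}^T\|\nabla\Phi(x_t)\|^2\le\epsilon^2$ with probability at least $1-\delta$.
\end{theorem}

\textbf{Remark 2}: The condition on $u_1$ asks for constant accuracy, which SGD provides at a cost independent of $\epsilon$. Compared with the guarantee for AdamBO, the default $\beta=0.1$ is allowed, the lower level also uses Adam, and $\lambda^{-2}$ becomes polylogarithmic. In exchange the bound has the same $d^2$ factor as the single-level bound of \citet{jin}. In Case A one can instead combine Corollary~\ref{cor:black} with \citet{li}, which gives a bound that is independent of $d_x$ and polynomial in $1/\lambda$.

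\begin{theorem}[Cost of hypergradient estimation]\label{thm:lower}
For each $\epsilon\in(0,1/16]$ there are three problems in Case A, with $d_x=d_y=1$ and absolute constants, that have the following property. Let $k\in(2,\infty]$ and $\sigma\ge4\epsilon$. Suppose an estimator draws an adaptively chosen, almost surely finite number $N$ of lower-level samples and returns $Z$. If $|\E Z-\nabla\Phi(0)|\le\epsilon$ and $\|Z-\nabla\Phi(0)\|_{L^k}\le\sigma$ on all three problems, then on one of them
\[
\E N\ge\frac1{160\,\epsilon^2}\Big(\frac\epsilon\sigma\Big)^{k/(k-1)}.
\]
For bounded noise $(k=\infty)$ this reads $\E N\ge1/(160\,\sigma\epsilon)$.
\end{theorem}

\textbf{Remark 3}: In particular, no surrogate of $\Phi$ with $\epsilon$-accurate gradients has a cheap, unbiased, light-tailed oracle. Tracking methods spread this cost over iterations, but their bias then depends on the optimizer's history. On the same three problems, Algorithm~\ref{alg:oracle} uses two lower-level samples and has noise $O(\sqrt{\log(1/\epsilon)})$.

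\subsection{Proof Sketch}

Theorem~\ref{thm:lift} rests on the three lemmas below. All proofs are in the appendices.

\begin{lemma}[Scales]\label{lem:scales}
Each $h_j$ is $C^1$. There is an $A\lesssim1$, with $A\ge\ell$, such that
\begin{equation}\label{eq:sizes}
\|\D h_j\|\le A,\quad \|\D_zh_j+\ell I\|\le\ell-\mu\quad(j\ge0),\qquad
\|a_j\|\le As_j,\quad\|h_j-h\|\le As_j\quad(j\ge1).
\end{equation}
Moreover, for $j\ge1$,
\begin{equation}\label{eq:curv}
\lip\D h_j(w)\lesssim\sqrt{d_y}\,(1+L_{x,1}\|\nabla f(x,y)\|)/s_j.
\end{equation}
Finally, $\E\hat a_j=a_j$, $\|\hat a_j\|\lesssim s_j$, $\E\sJ_j[c]=\D h_j^\top c$ and $\|\sJ_j[c]\|\lesssim\|c\|$ for every fixed $c$.
\end{lemma}

\begin{lemma}[Scale Decoupling Lemma]\label{lem:dec}
At every $\omega$,
\[
\|h_J\|+\|\nabla_wR\|\lesssim\|\nabla_zR\|+\sum_{j=1}^J\|\nabla_{\theta_j}R\|.
\]
\end{lemma}

\textbf{Remark}: When $\theta$ is nearly stationary, the vector multiplying $\D a_j^\top$ in \eqref{eq:gradR} is close to $p$ clipped at a radius that decreases with $j$. Summation by parts turns $\nabla_wR$ into a convex combination of the vectors $\D h_j^\top p$. Every such combination has an invertible $z$-block. In effect, the penalty selects a smoothing radius suited to the current size of the residual.

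\begin{lemma}[Constraint term]\label{lem:P}
(a) $\nabla\sP$ is bounded by $O(\rho M)$ and is $O(\rho M)$-Lipschitz.
(b) If $\|u\|\le M/2$, then $|P-P^0|+\|\nabla P-\nabla P^0\|\lesssim s_J$.
(c) If $\|u\|>M/2$, then $\|\nabla_yP\|\ge\rho-C$ and $P\ge(\rho-C)\|u\|$. If also $z=0$, then $P\le\rho\|u\|^2$.
\end{lemma}

\textbf{Remark}: Part (c) excludes stationary points far from the lower-level solution. Elsewhere, the $z$- and $\theta$-gradients give $\|h\|\lesssim\|u\|$ by Lemma~\ref{lem:dec}, up to small errors. For large $\rho$, the $y$-gradient then forces $u\approx0$. What remains of the $x$-gradient is $\nabla\Phi$.

\section{Conclusion}

We reduced stochastic bilevel optimization to single-level minimization with an exactly unbiased, bounded-noise, constant-cost oracle, and showed that hypergradient estimation cannot provide such an oracle. Vanilla Adam can therefore train both levels together, with polylogarithmic dependence on $\lambda$. The reduction has costs. It needs bounds on the problem constants, evaluates each sample at several values of $y$, and stores $O(\log(1/\epsilon))$ extra lower-level vectors. We have not optimized the dependence on the condition number or tested the method empirically. We do not know whether the factor $\sqrt{d_y}$ is necessary.

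\appendix

\section{Technical Lemmas}

\subsection{Useful Facts}

\paragraph{Pointwise Lipschitz bounds.} Let $\phi$ be continuous with $\lip\phi\le\alpha_0+\alpha_1\|\phi\|$ everywhere. Gr\"onwall's inequality along a segment gives
\begin{equation}\label{eq:gron}
\|\phi(a')-\phi(a)\|\le2(\alpha_0+\alpha_1\|\phi(a)\|)\|a'-a\|\qquad\text{if }\alpha_1\|a'-a\|\le1.
\end{equation}

\paragraph{Clipping.} The function $\chi$ is nonincreasing. The Jacobian $\D\Pi_\varrho(a)$ is symmetric, with tangential eigenvalue $\chi(t)$ and radial eigenvalue $\min\{1,t^{-2}\}$, where $t=\|a\|/\varrho$. Hence $0\preceq\D\Pi_\varrho\preceq I$, and $\D\Pi_\varrho$ is $O(1/\varrho)$-Lipschitz. Also $\Pi_\varrho$ is odd, $\|\Pi_\varrho(a)\|\le\|a\|$, and $K\Pi_\varrho(a)=\Pi_{K\varrho}(Ka)$ for $K>0$.

\subsection{Proof of Lemma~\ref{lem:reg}}

The claims about $U$ restate Assumption~\ref{ass:s}(ii) and (iv). In Case A, the rest of (R1)--(R3) follows by substituting $\|\nabla_yf\|\le l_{f,0}$ into the assumptions.

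In Case B, let $F^{\rm o},f^{\rm o}$ be the original functions. The Jacobian $\D y^*=-H^{-1}(\nabla^2_{xy}g)^\top$ is bounded and Lipschitz, and therefore so is $\D Y$. Since $\|Y-y^*(x)\|\le r$, we have $\|\nabla_yf^{\rm o}(x,Y)\|\le l_{f,0}+L_{y,0}+L_{y,1}l_{f,0}$. By Assumption~\ref{ass:s}(i) and (iii), the map $(x,y)\mapsto\nabla_yF^{\rm o}(x,Y)$ is bounded and Lipschitz. Now
\[
\nabla F(x,y)=(\nabla_xF^{\rm o}(x,Y),0)+\D Y^\top\nabla_yF^{\rm o}(x,Y).
\]
The second term is bounded and Lipschitz, which gives (R1) and (R2). It also gives $\|\nabla_xf^{\rm o}(x,Y)\|\le\|\nabla f(x,y)\|+C$, so (R3) follows from Assumption~\ref{ass:f}(i).

For (R4), fix $b\in\R^{d_y}$. By (R1), the function
\[
(x,y)\mapsto F(x,y+b)-F(x,y)=\int_0^1\langle\nabla_yF(x,y+tb),b\rangle\,dt
\]
is $\ell\|b\|$-Lipschitz. Its gradient therefore has norm at most $\ell\|b\|$. \qed

\subsection{Proof of Lemma~\ref{lem:scales}}

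Let $\varphi=f-\langle\bar z,u\rangle$, so that $h=\nabla_y\varphi-\ell(z-\bar z)$. Let $\varsigma$ be uniform on the unit sphere. The divergence theorem gives
\[
h_j(w)=\frac{d_y}{s_j}\E[\varphi(x,y+s_j\varsigma,z)\,\varsigma]-\ell(z-\bar z)\qquad(j\ge1).
\]
Thus $h_j$ is $C^1$. With $\bar\psi=\E\psi=\nabla_{x,y}\varphi$, every unit vector $e$ satisfies
\begin{equation}\label{eq:sphere}
\D_{x,y}h_j^\top e=\frac{d_y}{s_j}\E[\bar\psi(y+s_j\varsigma)\langle\varsigma,e\rangle].
\end{equation}

\paragraph{Sizes.} By (R1) and $\|\bar z\|\le2\ell/\mu$, the maps $h+\ell z$ and $\hat h+\ell z$ are bounded and Lipschitz with constants $O(1)$. Since $1/s_1\lesssim1$, this gives the bounds on $\D h_j$, $a_j$, $h_j-h$ and $\hat a_j$. The identity $\E\hat a_j=a_j$ is immediate. For $j\ge1$,
\begin{equation}\label{eq:Dz}
\D_zh_j+\ell I=\big(\ell I-\E H(x,y+s_j\nu)\big)\D\Pi_{\ell/\mu}(z).
\end{equation}
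This has norm at most $\ell-\mu$ because $\mu I\preceq H\preceq\ell I$. For $j=0$ the left side is zero.

\paragraph{Curvature.} The block \eqref{eq:Dz} is $O(1)$-Lipschitz. By (R4), $\|\nabla f(x,y+s_j\varsigma)\|\le\|\nabla f(x,y)\|+\ell$. So by (R1), (R3) and \eqref{eq:gron}, the vector $\bar\psi(y+s_j\varsigma)$ varies near $w$ at rate $O(1+L_{x,1}\|\nabla f(x,y)\|)$, uniformly in $\varsigma$. Since $\E|\langle\varsigma,e\rangle|\le d_y^{-1/2}$, formula \eqref{eq:sphere} yields \eqref{eq:curv}.

\paragraph{The chord estimator.} Let $\mathbb B$ be the unit ball and $V$ its volume. Consider
\[
\frac1{s_jV}\int_{\mathbb B\cap e^\perp}\big[\bar\psi(y+s_j\nu^+)-\bar\psi(y+s_j\nu^-)\big]\,d\nu.
\]
This equals \eqref{eq:sphere}, because the sphere has area $d_yV$ and its projection onto $e^\perp$ has Jacobian $|\langle\varsigma,e\rangle|$. It also equals the mean of the first block of $\sJ_j[e]$, because that block is constant along each chord and the chord has length $2\st$. The second block is unbiased by \eqref{eq:Dz}. Finally, $\psi$ is $O(1)$-Lipschitz in $y$ by (R1) and (R4), and $\|\nu^+-\nu^-\|=2\st$. Hence $\|\sJ_j[c]\|\lesssim\|c\|$. \qed

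\subsection{Proof of Lemma~\ref{lem:P}}

The map $\nabla\hub$ is the projection onto the ball of radius $M$. Part (a) follows from (R1), the clipping facts and the chain rule. In particular $\nabla P=\E\nabla\sP$.

Let $X=\max\{\|U-u\|,\|U'-u\|\}$. By (R2), $\Pr(X\ge t)\le4e^{-t^2/\ell^2}$, so $\E X^2\le4\ell^2$ and $\E X^4\lesssim1$. Note that $M\ge16\ell^2/\mu\ge16\ell$.

(b) Let $\sP^0=-\langle\bar z,U\rangle+\frac\rho2\langle U,U'\rangle$. By independence, $\E\sP^0=P^0$ and $\E\nabla\sP^0=\nabla P^0$. If $X<M/2$, no truncation is active, so $\sP$ and $\sP^0$ agree together with their gradients. Otherwise $\|U\|,\|U'\|\le2X$, and both values and both gradients are $O(\rho X^2)$. By Cauchy--Schwarz, the total error is $O(\rho e^{-M^2/(8\ell^2)})=O(s_J)$.

(c) We have $\|U_+-u\|\le X$ and $\|U_-\|\le X$. Therefore
\[
\big\|\nabla_y\E[\hub(U_+)-\hub(U_-)]-H\nabla\hub(u)\big\|\le2\ell\,\E X\le4\ell^2.
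\]
Since $\|H\nabla\hub(u)\|\ge\mu M/2\ge8\ell^2$, and the $y$-gradient of the first term of $\sP$ is $O(1)$, we get $\|\nabla_yP\|\ge\rho-C$.

By Jensen's inequality, $\E\hub(U_+)\ge\hub(u)\ge M\|u\|/4$. Also $\E\hub(U_-)\le2\ell^2\le M\|u\|/8$ and $\|\Pi_M(U)\|\le2M\le4\|u\|$. Hence $P\ge(\rho-C)\|u\|$. If $z=0$, then $P\le\frac\rho2\E\|U_+\|^2\le\frac\rho2(\|u\|^2+4\ell^2)\le\rho\|u\|^2$. \qed

\section{Proof of the Scale Decoupling Lemma (Lemma~\ref{lem:dec})}

Define
\[
b_j=\theta_j-\D\pi_j(\theta_j)a_j,\qquad c_j=K_j(a_j-\pi_j(\theta_j)),\qquad r_j=\Lambda K_js_j.
\]
By \eqref{eq:gradR}, $\gamma_j:=\nabla_{\theta_j}R=p+K_jb_j$ and $\nabla_wR=\D h_0^\top p+\sum_j\D a_j^\top c_j$. Let $\Gamma=\sum_j\|\gamma_j\|$. We will use $\|\theta_j-b_j\|\le As_j$ and $\Lambda\ge64A$.

\paragraph{Step 1: The clipped scales.} Let $\mathcal S=\{j:\|b_j\|>\Lambda s_j/2\}$. If $j\notin\mathcal S$, then $\|\theta_j\|\le\Lambda s_j$, so the clip is inactive and
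\begin{equation}\label{eq:in}
\theta_j-a_j=b_j,\qquad c_j=-K_j\pi_j(b_j).
\end{equation}
If $j\in\mathcal S$, then, since $\pi_j$ is $1$-Lipschitz,
\begin{equation}\label{eq:out}
\|\theta_j-a_j\|\le\|b_j\|+2As_j\le2\|b_j\|,\qquad \|c_j+K_j\pi_j(b_j)\|\le2AK_js_j=\frac{2A}\Lambda r_j.
\end{equation}
Each $j\in\mathcal S$ has $r_j<2K_j\|b_j\|\le2(\|p\|+\Gamma)$. Since $r_{j+1}/r_j=(j+2)/(4j)\le3/4$, it follows that $\sum_{j\in\mathcal S}r_j\le8(\|p\|+\Gamma)$. Moreover, $-K_j\pi_j(b_j)=\Pi_{r_j}(p-\gamma_j)$ is within $\|\gamma_j\|$ of $\Pi_{r_j}(p)$. Combining these facts,
\begin{equation}\label{eq:cj}
\sum_j\|c_j-\Pi_{r_j}(p)\|\le\Gamma+\frac{16A}\Lambda(\|p\|+\Gamma).
\end{equation}

\paragraph{Step 2: Summation by parts.} We have $\Pi_{r_j}(p)=\chi_jp$ with $\chi_j=\chi(\|p\|/r_j)$. Put $\chi_0=1$ and $\chi_{J+1}=0$. The sequence $(\chi_j)$ is nonincreasing, so
\[
\bar\D:=\D h_0+\sum_{j=1}^J\chi_j\,\D a_j=\sum_{j=0}^J(\chi_j-\chi_{j+1})\,\D h_j
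\]
is a convex combination of the matrices $\D h_j$. By \eqref{eq:sizes}, $\|\bar\D\|\le A$, and its $z$-block satisfies $\|\bar\D_z+\ell I\|\le\ell-\mu$. Hence $\|\bar\D_z^\top p\|\ge\mu\|p\|$. By \eqref{eq:cj}, $\|\D a_j\|\le2A$ and $\Lambda=64A^2/\mu$,
\[
\|\nabla_wR-\bar\D^\top p\|\le2A\Gamma+\frac\mu2(\|p\|+\Gamma)\le\frac\mu2\|p\|+3A\Gamma.
\]
It follows that
\begin{equation}\label{eq:p}
\|p\|\le\frac2\mu\big(\|\nabla_zR\|+3A\Gamma\big),\qquad \|\nabla_wR\|\le2A\|p\|+3A\Gamma.
\end{equation}

\paragraph{Step 3: The residual.} We have $h_J=p-\sum_j(\theta_j-a_j)$ and $\sum_j1/K_j\le1$. By \eqref{eq:in} and \eqref{eq:out},
\[
\|h_J\|\le\|p\|+2\sum_j\frac{\|p\|+\|\gamma_j\|}{K_j}\le3\|p\|+2\Gamma.
\]
Together with \eqref{eq:p}, this proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lift}}

We enlarge $\rho_0$ as needed. Since $\|a_j-\pi_j(\theta_j)\|\lesssim s_j$, equation \eqref{eq:gradR} gives
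\begin{equation}\label{eq:Rxy}
\|\nabla_{x,y}R\|\le\|\nabla_wR-\D h_0^\top p\|\lesssim\sum_jK_js_j\lesssim1.
\end{equation}

\paragraph{Proof of (i).} Condition on $j$. The vector $c$ has mean $a_j-\pi_j(\theta_j)$ and is independent of $(\xi,\zeta,\nu)$. By Lemma~\ref{lem:scales}, the conditional mean of $\sJ_j[c]-\sJ_{j-1}[c]$ given $c$ is $\D a_j^\top c$, which is linear in $c$. Averaging over $c$ and then over $j$ recovers \eqref{eq:gradR}. So the oracle is unbiased.

The terms $-\ell p$ and $p+K_i\theta_i$ are deterministic. The noise of $\nabla F$ is at most $\ell$, and $\|\nabla\sP\|\lesssim\rho M$. The two terms weighted by $K_j/q_j\le K_j^2$ have norm $O(K_j^2s_j)=O(1)$.

\paragraph{Proof of (ii).} The gradient of $\frac12\|p\|^2$ is $(\ell^2+J)$-Lipschitz. Consider the $j$th bracket in \eqref{eq:R}. Its $\theta_j$-gradient is $O(1)$-Lipschitz, because $\|a_j\|\le As_j$ and $\D\pi_j$ is $O(1/s_j)$-Lipschitz. Its $w$-gradient $\D a_j^\top(a_j-\pi_j(\theta_j))$ has pointwise Lipschitz constant $O(1+s_j\lip\D a_j)$. Using \eqref{eq:curv}, $\sum_jK_j\lesssim J^3$, (R3) and Lemma~\ref{lem:P}(a),
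\[
\lip\nabla\Psi\lesssim\rho M+J^3\sqrt{d_y}\,(1+L_{x,1}\|\nabla f\|).
\]
By \eqref{eq:Rxy} and Lemma~\ref{lem:P}(a), $\|\nabla f\|\le\|\nabla\Psi\|+O(\rho M)$. Now \eqref{eq:gron} gives the stated $L_0$ and $L_1$.

Suppose next that $\nabla_xF$ is Lipschitz. Then $\nabla F$ and $\psi$ are $O(1)$-Lipschitz in $w$. Fix the randomness of the oracle. The vector $c$ is $O(1)$-Lipschitz in $\omega$ and has norm $O(s_j)$. The quantities $\st$ and $\nu^\pm$ are $O(1)$-Lipschitz in $e$, so the difference quotient in \eqref{eq:J} is bounded and varies with $e$ at rate $O(1/\st)$. It varies with $w$ at rate $O(1/(s_j\st))$. Hence $\sJ_j[c]$, and likewise $\sJ_{j-1}[c]$, varies with $\omega$ at rate $O(1/\st)$, where we set $\st=1$ if $c=0$. Therefore
\[
\lip\hPsi(\omega)\lesssim\rho M+J^2+K_j^2/\st.
\]
For each fixed $e$,
\[
\E\st^{-2}=\frac{\int_{\mathbb B\cap e^\perp}(1-\|\nu\|^2)^{-1/2}\,d\nu}{\int_{\mathbb B\cap e^\perp}(1-\|\nu\|^2)^{1/2}\,d\nu}=d_y,
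\]
since this is the ratio of the area of the sphere to the volume of the ball. As $c$ is independent of $\nu$ and $\sum_jq_jK_j^4\lesssim J^7$, we get $\E[(\lip\hPsi(\omega))^2]\lesssim\rho^2M^2+J^7d_y$. Each realization of $\hPsi$ is Lipschitz, because $\st\ge(1-\|\nu\|^2)^{1/2}>0$. Integrating along the segment from $\omega$ to $\omega'$ and using $M\ge\sqrt J$ proves the mean-square bound.

\paragraph{Proof of (iii).} If $\|u\|>M/2$, then Lemma~\ref{lem:P}(c), (R1) and \eqref{eq:Rxy} give $\|\nabla_y\Psi\|\ge\rho-C\ge1$. In that case also $\|y-y^*(x)\|\ge\|u\|/\ell>1$. So either hypothesis implies $\|u\|\le M/2$. By Lemma~\ref{lem:P}(b), up to errors $O(s_J)$,
\begin{align}
\nabla_z\Psi&=-\D\Pi_{\ell/\mu}(z)u+\nabla_zR,\label{eq:gz}\\
\nabla_y\Psi&=\nabla_yf-H\bar z+\rho Hu+\nabla_yR,\label{eq:gy}\\
\nabla_x\Psi&=\nabla_xf-\nabla^2_{xy}g\,\bar z+\rho\nabla^2_{xy}g\,u+\nabla_xR.\label{eq:gx}
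\end{align}
Let $\mathcal E=\sqrt J\|\nabla\Psi\|+s_J$. Since $\sum_j\|\nabla_{\theta_j}R\|\le\mathcal E$, Lemma~\ref{lem:dec}, \eqref{eq:sizes} and \eqref{eq:gz} give
\begin{equation}\label{eq:hu}
\|h\|+\|\nabla_wR\|\lesssim\|u\|+\mathcal E.
\end{equation}
Let $z^\circ=H^{-1}\nabla_yf$. Then $\|z^\circ\|\le\ell/\mu$, so $z^\circ$ is not clipped and $h(x,y,z^\circ)=0$. The map $z\mapsto h+\ell z$ is $(\ell-\mu)$-Lipschitz, so
\[
\|h\|\ge\mu\|z-z^\circ\|\ge\mu\|\bar z-z^\circ\|.
\]
In \eqref{eq:gy} we have $\nabla_yf-H\bar z=H(z^\circ-\bar z)$. With \eqref{eq:hu}, this gives $\rho\mu\|u\|\le C(\|u\|+\mathcal E)$. For $\rho\ge2C/\mu$ we conclude that
\[
\rho\|u\|+\|\bar z-z^\circ\|+\|\nabla_wR\|\lesssim\mathcal E.
\]
By \eqref{eq:gx}, the vector $\nabla_xf-\nabla^2_{xy}g\,z^\circ$ has norm $O(\mathcal E)$. By (R1) and (R4) it is $O(1)$-Lipschitz in $y$, and at $y^*(x)$ it equals $\nabla\Phi(x)$. Since $\|y-y^*(x)\|\le\|u\|/\mu\lesssim\mathcal E$, part (iii) follows.

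\paragraph{Proof of (iv).} Since $\|\pi_j(\theta_j)\|\le\|\theta_j\|$,
\begin{equation}\label{eq:Rlow}
R\ge\frac12\|p\|^2+\frac12\sum_jK_j(\|\theta_j\|-\|a_j\|)^2\ge0.
\end{equation}
Also $|f(x,y)-\Phi(x)|\le\ell\|u\|/\mu$. Applying Lemma~\ref{lem:P}(b) when $\|u\|\le M/2$ and Lemma~\ref{lem:P}(c) otherwise, we obtain
\begin{equation}\label{eq:low}
\Psi(\omega)\ge\Phi(x)-C+\frac\rho4\min\{1,\|u\|^2\}+R(\omega).
\end{equation}
At $\omega_1$ we have $z=0$ and $R=\frac12\sum_jK_j\|a_j\|^2\lesssim1$. The same lemma gives
\begin{equation}\label{eq:up}
\Psi(\omega_1)\le\Phi(x_1)+C+2\rho\|u_1\|^2.
\end{equation}
These two bounds prove (iv).

\paragraph{Proof of (v).} The algorithm uses one call for $\nabla F$, at most five for $\nabla\sP$, four for $\hat a_j$, and five for each of $\sJ_j$ and $\sJ_{j-1}$. All calls are at points $(x,y')$ with $\|y'-y\|\le r/4$. If $\|y-y^*(x)\|<r/4$, then \eqref{eq:loc} agrees with the original $F$ near these points.

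Finally, let $\Psi(\omega)\le\Psi(\omega_1)+E$ and $\|u_1\|\le\mu_0/4$. By \eqref{eq:low}, \eqref{eq:up} and $\rho\ge\rho_0(\Delta+E)$,
\[
\frac\rho4\min\{1,\|u\|^2\}\le\Delta+E+2C+\frac{\rho\mu_0^2}8<\frac{\rho\mu_0^2}4.
\]
Thus $\|u\|<\mu_0$ and $\|y-y^*(x)\|<r/4$. \qed

\section{Convergence Analysis of Adam (Theorem~\ref{thm:adam})}

The next lemma is purely single-level. It combines the self-normalization arguments of \citet{defossez} and \citet{hong} with the stopping time of \citet{li}. We include a proof because Case B needs the explicit sublevel-set conclusion.

\begin{lemma}\label{lem:adam}
Let $\Psi$ be $(L_0,L_1)$-smooth on $\R^n$, with $\Psi(\omega_1)-\inf\Psi\le\Delta'$ and with $\|\nabla\Psi\|\le B_0$ on $\mathcal W=\{\Psi\le\Psi(\omega_1)+1\}$. Let the oracle be unbiased with noise at most $\sigma$. For $T\ge2$, $\beta,\lambda\in(0,1]$ and $\delta\in(0,1)$, put
\[
B=1+B_0+\sigma,\quad L=L_0+L_1B,\quad \iota=\ln\frac{eTB^2}{\lambda^2\delta},\quad \alpha=\frac{\beta}{40\,\iota\,(Bn+L\sqrt n)}.
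\]
Run \eqref{eq:adam} with $\eta=\alpha/\sqrt T$ and $\beta_{\rm sq}=1/T$. With probability at least $1-\delta$, all iterates lie in $\mathcal W$ and
\[
\frac1T\sum_{t=1}^T\|\nabla\Psi(\omega_t)\|^2\le\frac{2(\Delta'+1)B}{\alpha\sqrt T}.
\]
\end{lemma}

\begin{proof}
Let $\tau=\min\{t:\omega_t\notin\mathcal W\}\wedge(T+1)$. All sums over $t$ are restricted to $t<\tau$. Write $\nabla_t=\nabla\Psi(\omega_t)$, so that $\|\nabla_t\|,\|\sg_t\|\le B-1$. Define coordinatewise
\[
\eta_t=\frac\eta{\sqrt{\hat v_t}+\lambda},\qquad S_t=\lambda^2+\sum_{s\le t}\sg_s^2.
\]

\emph{Step 1: Coordinatewise bounds.} Let $N_t=\sum_{s\le t}(1-1/T)^{t-s}$. Each weight lies in $[1/e,1]$, and $\hat v_t=N_t^{-1}\sum_{s\le t}(1-1/T)^{t-s}\sg_s^2$. Hence $\eta/B\le\eta_t\le2\alpha/\sqrt{S_t}$. By Jensen's inequality, $m_t^2\le\hat m_t^2\le\sum_{s\le t}(1-\beta)^{t-s}\sg_s^2\le S_t$. Since $\sum_t\sg_t^2/S_t\le\ln(S_{\tau-1}/\lambda^2)\le\iota$,
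\begin{equation}\label{eq:a1}
\eta_t|\hat m_t|\le2\alpha,\qquad\sum_t\eta_t^2\sg_t^2\le4\alpha^2\iota,\qquad\sum_t\eta_t^2\hat m_t^2\le4\alpha^2\iota/\beta.
\end{equation}
For $t\ge2$ we have $\hat v_t\ge(1-1/N_t)\hat v_{t-1}$ and $N_t\ge3/2$, so $\ln(\eta_t/\eta_{t-1})\le1/N_t\le e/t$. As $\eta_t\in[\eta/B,\eta/\lambda]$,
\begin{equation}\label{eq:a2}
\sum_{t\ge2}|\ln(\eta_t/\eta_{t-1})|\le2e\ln T+\ln(B/\lambda)\le6\iota.
\end{equation}
Each step has length at most $2\alpha\sqrt n$, and $2\alpha\sqrt nL_1\le1$. The descent inequality and \eqref{eq:a1} give
\begin{equation}\label{eq:a3}
\Psi(\omega_\tau)-\Psi(\omega_1)\le-\sum_t\langle\eta_t\nabla_t,\hat m_t\rangle+2L\alpha^2n\iota/\beta.
\end{equation}

\emph{Step 2: Removing momentum.} We use the identity
\[
\hat m_t=\sg_t-\frac{1-\beta}\beta(m_t-m_{t-1})+(1-\beta)^t\hat m_t.
\]
The last term contributes at most $2\alpha Bn/\beta$ to the sum in \eqref{eq:a3}. By summation by parts, $\sum_t\langle\eta_t\nabla_t,m_t-m_{t-1}\rangle$ equals
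\[
\langle\eta_{\tau-1}\nabla_{\tau-1},m_{\tau-1}\rangle-\sum_{t\ge2}\langle(\eta_t-\eta_{t-1})\nabla_t,m_{t-1}\rangle-\sum_{t\ge2}\langle\nabla_t-\nabla_{t-1},\eta_{t-1}m_{t-1}\rangle.
\]
Here $|\eta_t-\eta_{t-1}||m_{t-1}|\le2\alpha|\ln(\eta_t/\eta_{t-1})|$. By \eqref{eq:a1} and \eqref{eq:a2}, the three terms are bounded in absolute value by $2\alpha Bn$, $12\alpha Bn\iota$ and $4L\alpha^2n\iota/\beta$. Therefore
\begin{equation}\label{eq:a4}
\Psi(\omega_\tau)-\Psi(\omega_1)\le-\sum_t\langle\eta_t\nabla_t,\sg_t\rangle+16\alpha Bn\iota/\beta+6L\alpha^2n\iota/\beta^2.
\end{equation}

\emph{Step 3: A predictable step size.} Let $\bar\eta_t=\min\{\eta_t,\alpha/B\}$ and $\bar\eta_0=\alpha/B$. By \eqref{eq:a2}, $\sum_t|\bar\eta_t-\bar\eta_{t-1}|\le7\alpha\iota/B$. If $\eta_t>\bar\eta_t$ then $\bar\eta_t=\alpha/B$, so Young's inequality gives $(\eta_t-\bar\eta_t)|\nabla_t\sg_t|\le\frac14\bar\eta_t\nabla_t^2+\frac B\alpha\eta_t^2\sg_t^2$. Hence, coordinatewise,
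\[
\eta_t\nabla_t\sg_t\ge\bar\eta_{t-1}\nabla_t\sg_t-\tfrac14\bar\eta_{t-1}\nabla_t^2-2B^2|\bar\eta_t-\bar\eta_{t-1}|-\tfrac B\alpha\eta_t^2\sg_t^2.
\]
Put $\mathcal Q=\sum_t\langle\bar\eta_{t-1}\nabla_t,\nabla_t\rangle$ and $\mathcal M=\sum_t\langle\bar\eta_{t-1}\nabla_t,\sg_t-\nabla_t\rangle$. Summing yields
\[
\sum_t\langle\eta_t\nabla_t,\sg_t\rangle\ge\tfrac34\mathcal Q+\mathcal M-18\alpha Bn\iota.
\]
The sum $\mathcal M$ is a stopped martingale whose $t$th increment has square at most $\alpha B\langle\bar\eta_{t-1}\nabla_t,\nabla_t\rangle$, a predictable quantity. Hoeffding's lemma gives $\E\exp((-\mathcal M-\mathcal Q/4)/(2\alpha B))\le1$. So $-\mathcal M\le\mathcal Q/4+2\alpha B\iota$ with probability at least $1-\delta$. On this event, \eqref{eq:a4} becomes
\[
\Psi(\omega_\tau)-\Psi(\omega_1)+\tfrac12\mathcal Q\le36\alpha Bn\iota/\beta+6L\alpha^2n\iota/\beta^2\le\tfrac{36}{40}+\tfrac6{1600}<1.
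\]
Thus $\omega_\tau\in\mathcal W$, which forces $\tau=T+1$. Also $\mathcal Q\le2(\Delta'+1)$. The claim follows from $\bar\eta_t\ge\eta/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adam}]
Take $\rho=\rho_0(\Delta+1)$ and $J=\lceil\log_4(C/\epsilon)\rceil$. By Theorem~\ref{thm:lift}(iv) and (v), $\Delta'\lesssim1+\Delta$, and $\|y-y^*(x)\|<r/4$ on $\mathcal W$. The run with the original oracles therefore coincides with Adam on $\Psi$ as long as the latter stays in $\mathcal W$.

We next bound $B_0$ independently of the dimension. On $\mathcal W$, \eqref{eq:low} and \eqref{eq:up} give $\Phi(x)-\inf\Phi+R\lesssim1+\Delta$. By (R1) and (R3), $\lip\nabla\Phi\lesssim1+\|\nabla\Phi\|$, so $\Phi$ is $(C,C)$-smooth by \eqref{eq:gron}. One gradient step then shows $\|\nabla\Phi\|^2\le2C(1+\|\nabla\Phi\|)(\Phi-\inf\Phi)$. Hence $\|\nabla\Phi(x)\|\lesssim1+\Delta$, and $\|\nabla f(x,y)\|\lesssim1+\Delta$ by (R1) and (R4). By \eqref{eq:Rlow}, $\|p\|^2+\sum_jK_j\|\theta_j\|^2\lesssim1+\Delta$, so \eqref{eq:gradR} and \eqref{eq:Rxy} give $\|\nabla R\|\lesssim J(1+\Delta)$. With $\|\nabla P\|\lesssim\rho M$, we get $B=\widetilde O(1)$.

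It follows that $L=\widetilde O(\sqrt{d_y})$ and $1/\alpha=\widetilde O(n/\beta)$. On the event of Lemma~\ref{lem:adam}, Theorem~\ref{thm:lift}(iii) applies to every iterate, and
\[
\frac1T\sum_{t=1}^T\|\nabla\Phi(x_t)\|^2\le\widetilde O\Big(\frac n{\beta\sqrt T}\Big)+\frac{\epsilon^2}2.
\]
Since $n=\widetilde O(d_x+d_y)$, the stated $T$ suffices. The parameters $\lambda$ and $\delta$ enter only through $\iota$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We use Le Cam's method with a mixture. The underlying principle, that a cheap bounded estimator has a mean that depends smoothly on the sampling law, is familiar from Bernoulli factories \citep{nacu}.

Let $b=4\epsilon$ and $\vartheta=\pi b<1$. Take
\[
F(x,y)=f(x,y)=b^2\sin(x/b)\cos(y/b),\qquad G(x,y;\zeta)=\tfrac12y^2-\zeta y,
\]
where $\zeta\in\{-1,1\}$ has mean $0$, $\vartheta$ or $-\vartheta$. The function $f$ is bounded, $1$-smooth and $1$-Lipschitz, and the lower-level noise is at most $2$. So the assumptions hold with absolute constants. Since $y^*=\E\zeta$, we have $\nabla\Phi(0)=b$ in the first problem and $\nabla\Phi(0)=-b$ in the other two.

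Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of the estimator's internal randomness together with $\zeta_1,\dots,\zeta_N$, and let $\bar{\mathbb P}=(\mathbb P_++\mathbb P_-)/2$. The likelihood ratios $W_\pm=d\mathbb P_\pm/d\mathbb P_0=\prod_{i\le N}(1\pm\vartheta\zeta_i)$ satisfy $W_+W_-=(1-\vartheta^2)^N$. By the inequality of arithmetic and geometric means,
\[
\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})=\E_0\Big(1-\frac{W_++W_-}2\Big)_+\le\E_0\big[1-(1-\vartheta^2)^{N/2}\big]\le\vartheta^2\,\E_0N.
\]
The bias condition gives $\E_0Z-\bar\E Z\ge2b-2\epsilon=6\epsilon$. Under both laws, $\|Z\|_{L^k}\le\sigma+b\le2\sigma$. A maximal coupling and H\"older's inequality therefore give
\[
6\epsilon\le4\sigma\,\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})^{1-1/k}.
\]
Hence $\E_0N\ge\vartheta^{-2}(\epsilon/\sigma)^{k/(k-1)}$, and $\vartheta^2=16\pi^2\epsilon^2\le160\,\epsilon^2$. \qed

\end{document}
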